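# Inadmissibility of the Conditional MLE and Its Improvement by a Posterior Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional MLE in an exponential family is studied under the Kullback–Leibler loss. In a continuous family of any dimension and at any sample size, it is inadmissible whenever the profile marginal likelihood prior depends on the data. It is then dominated by an admissible generalized posterior mean. For analytic families on the line with a scalar nuisance parameter, only the normal, gamma and inverse Gaussian models escape this criterion at infinitely many sample sizes, and we improve the estimator explicitly in these three. The conditional MLE is therefore inadmissible in every such family, apart from at most finitely many sample sizes. Inadmissibility is also proved for logistic regression and contingency tables with large counts.

**AMS 2020 subject classification**: Primary 62C15; secondary 62F10, 62F15

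**Keywords**: Admissibility, conditional MLE, data-dependent prior, Kullback–Leibler loss, nuisance parameter, posterior mean

## 1. Introduction

Conditioning is the classical way to remove a nuisance parameter from an exponential family. Let $(t,s)$ be the sufficient statistic, $(\xi,\psi)$ the canonical parameter and $\lambda$ the mean of $t$. The sampling density is the product of a marginal density $pm(t|\lambda,\psi)$ and a conditional density $pc(\boldsymbol x|t,\psi)$. The maximizer of the second factor estimates $\psi$, and $t$ estimates $\lambda$. We call this pair the conditional MLE. Its $\psi$-component is consistent over many strata (Andersen, 1970) and solves an optimal estimating equation (Godambe, 1976). The pair dominates the MLE in familiar models (Yanagimoto and Anraku, 1989).

Yanagimoto and Miyata (2022) asked whether a Bayesian estimator can improve it. They observed that it is the posterior mode under the profile marginal likelihood (PML) prior
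$$\pi_m(\psi;t)=1/pm(t|t,\psi).$$
They proposed the posterior mean of the canonical parameter under $\pi_m\pi_J$, where $\pi_J$ is the Jeffreys prior. We call this the MPML estimator. They showed that the two estimators agree up to $O(n^{-2})$, and left the comparison of risks open.

Our aim is to prove that a Bayesian improvement exists in great generality. The key is that the PML prior can depend on $t$. There are three main results.

1. In a continuous family of any dimension, and at any sample size, such dependence makes both estimators inadmissible. Each is dominated by an admissible generalized posterior mean (Theorem 2.1).
2. In every steep analytic family on the line with a scalar nuisance parameter, the same conclusion holds for all but finitely many sample sizes (Theorem 2.2). No sample size $n\ge2$ is excepted in the normal, gamma, inverse Gaussian, beta and von Mises models.
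3. In logistic regression and contingency tables, the conditional MLE is inadmissible for all large sample sizes (Theorem 4.1 and Proposition 4.2).

Under a smoothness condition we also construct an improvement of order $1/n$. All these comparisons concern exact risks on the whole parameter space.

The earlier results known to us concern single models. Stein (1964) improved the usual estimator of a normal variance. Pal and Sinha (1989) and Kourouklis (1997) treated the inverse Gaussian dispersion. Tanaka, Pal and Lim (2015) showed that the conditional MLE of the gamma shape is second-order inadmissible under squared error. The relation between posterior modes and means was studied asymptotically by Okudo and Yano (2023), and the existence of an exact counterpart for the MLE is the duality problem of Letac (2021). The principle that an admissible estimator must be a gradient is classical (Brown, 1971, 1988; Hartigan, 2012). Our contribution is to determine what this principle requires of conditional inference, and to treat the models that it leaves undecided.

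Section 2 gives the criterion and the theorem for families on the line. Examples, including the three exceptional models, are in Section 3. Section 4 treats the size of the improvement, lattice data and strata. Section 5 discusses the results and their limits.

## 2. Data-dependent priors and inadmissibility

### 2.1. Definitions

The sufficient statistic $z=(t,s)\in\mathbb R^p\times\mathbb R^q$ of the whole sample has the distribution
$$P_\theta(dz)=\exp\{\theta\cdot z-M(\theta)\}H(dz),\qquad \theta=(\xi,\psi)\in\Theta, \tag{2.1}$$
where $\Theta$ is the interior of the natural parameter space. The family is assumed minimal and steep. It is called *continuous* if $H$ has a Lebesgue density $h$.

Let $C$ be the interior of the convex support of $H$. Let $\Lambda$ and $\Psi$ be the projections of $C$ on the $t$-space and of $\Theta$ on the $\psi$-space. Then $\nabla M$ maps $\Theta$ diffeomorphically onto $C$, and its inverse is $\nabla N$, where $N$ is the convex conjugate of $M$. The mixed parameter $(\lambda,\psi)$ ranges over $\Lambda\times\Psi$ (Barndorff-Nielsen, 1978; Brown, 1986).

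Fix a disintegration $H(dz)=H_0(dt)H(ds|t)$ and put $M(\psi|t)=\log\int e^{\psi\cdot s}H(ds|t)$. Then
$$pm(t|\lambda,\psi)=\exp\{\xi\cdot t+M(\psi|t)-M(\theta)\},$$
and differentiation gives
$$\nabla_\psi\log\pi_m(\psi;t)=\mathrm E_{\lambda=t,\psi}[s]-\mathrm E_\psi[s|t]. \tag{2.2}$$

**Definition 1.** A *weight* is a positive measurable function $\pi(\psi;t)$ that is real analytic in $\psi\in\Psi$. It is *data-free* if $\pi(\psi;t)=f_1(\psi)f_2(t)$ for $H_0$-almost all $t$. Its *mode estimator* is a measurable solution $\hat\theta\in\Theta$ of
$$M_\xi(\hat\theta)=t,\qquad M_\psi(\hat\theta)-s=\nabla_\psi\log\pi(\hat\psi;t). \tag{2.3}$$
Its *mean estimator* is the posterior mean of $\theta$ under $\pi(\psi;t)\pi_J(\theta)$.

By (2.2), the weight $\pi_m$ yields the conditional MLE and the MPML estimator. In Sections 2 and 3, a statement about one of these estimators presupposes that it exists almost surely.

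We identify an estimator $\hat\theta$ with its mean value $\delta=\nabla M(\hat\theta)$. The loss is the one used by Yanagimoto and Miyata (2022),
$$L(\theta,\delta)=\mathrm{KL}(P_{\hat\theta},P_\theta)=N(\delta)-\theta\cdot\delta+M(\theta). \tag{2.4}$$
The last expression also defines the loss for $\delta\notin C$. It is convex and lower semicontinuous in $\delta$, strictly convex on $C$, and has compact sublevel sets. The risk is written $R(\theta,\delta)$. By Fatou's lemma it is lower semicontinuous in $\theta$.

**Definition 2.** An estimator $\delta$ *improves* $\delta_0$ if its risk is not identically infinite and $R(\theta,\delta)<R(\theta,\delta_0)$ at every $\theta$ where the right side is finite.

**Definition 3.** A *generalized posterior mean* is an estimator $\hat\theta=\nabla G$, where
$$G(z)=\log\int e^{\theta\cdot z}\nu(d\theta)$$
for a measure $\nu$ on the closure of $\Theta$, with $G$ finite on $C$ and $\nabla G(C)\subset\Theta$.

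This is the formal Bayes rule under (2.4) for the prior $e^{M}\nu$. That prior does not involve the data.

### 2.2. A complete class

Complete class theorems of the following kind are due to Sacks (1963), Brown (1971) and Berger and Srinivasan (1978) for other losses. We prove the version that we need.

**Lemma 2.1.**

(i) In a continuous family, an estimator that is not almost surely a generalized posterior mean is inadmissible. Every inadmissible estimator is improved by an admissible generalized posterior mean.

(ii) Let $H$ be discrete, and suppose that no estimator improves $\hat\theta$. Then there are functions $G_k$, with finitely supported $\nu_k$, such that $\nabla G_k(z)\to\hat\theta(z)$ at every atom $z$ where $\hat\theta(z)\in\Theta$.

*Proof.* An estimator $\delta_0$ with identically infinite risk is improved by a constant, which is an admissible Bayes rule. Otherwise choose $\theta_1,\theta_2,\dots$ so that the points $(\theta_j,R(\theta_j,\delta_0))$ are dense in the finite part of the graph of the risk. Consider the convex problem
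$$\text{minimize } R(\theta_1,\delta)\quad\text{subject to}\quad R(\theta_j,\delta)\le R(\theta_j,\delta_0)+1/k\quad(j\le k).$$
Since $\delta_0$ is strictly feasible, Lagrange multipliers exist. Up to a constant, the Lagrangian is a Bayes risk for a finitely supported prior, and it equals
$$\int e^{G_k(z)}L(\nabla G_k(z),\delta(z))\,H(dz).$$
A minimizing sequence for the problem also minimizes the Lagrangian. Hence a subsequence converges almost everywhere to $\delta_k=\nabla M(\nabla G_k)$. By Fatou's lemma $\delta_k$ solves the problem.

Suppose that a subsequence of $\delta_k$ converges almost everywhere to some $\delta^*$. Then $R(\theta_j,\delta^*)\le R(\theta_j,\delta_0)$ for all $j$. Lower semicontinuity extends this inequality to all $\theta$. Moreover, $\delta^*$ minimizes $R(\theta_1,\cdot)$ among estimators whose risk nowhere exceeds that of $\delta_0$.

In the discrete case, $L(\theta_1,\delta_k(z))$ is bounded at each atom, so such a subsequence exists. If $\delta^*(z)\ne\delta_0(z)\in C$ at some atom, then $(\delta^*+\delta_0)/2$ improves $\delta_0$. This proves (ii).

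In the continuous case hyperplanes are null, so $N=\infty$ outside $C$. Since $R(\theta_1,\delta_k)$ is bounded, the laws of $\nabla G_k(z)$ under $P_{\theta_1}$ are tight in $\Theta$.

We claim that $\nabla G_k$ is uniformly bounded on compact subsets of $C$. Otherwise, along a subsequence, $z_k\to z^*\in C$ and $|\nabla G_k(z_k)|\to\infty$ with a limiting direction $e$. By convexity,
$$\nabla G_k(z)\cdot(z-z_k)\ge\nabla G_k(z_k)\cdot(z-z_k)\to\infty\qquad\text{if } e\cdot(z-z^*)>0.$$
This half-space has positive probability, contrary to tightness.

Normalize $G_k(z_0)=0$ at some $z_0\in C$. The probability measures $e^{\theta\cdot z_0}\nu_k$ then have locally bounded moment generating functions on $C-z_0$. Along a subsequence they converge weakly, and $G_k\to G$ and $\nabla G_k\to\nabla G$ on $C$. By tightness $\nabla G\in\Theta$ almost surely. Thus $\nu$ is not carried by a supporting hyperplane of $\Theta$, and $\nabla G(C)\subset\Theta$.

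So $\delta^*$ is a generalized posterior mean. Its minimizing property and strict convexity make it admissible. If $\delta_0$ is inadmissible, or differs from $\delta^*$, then some other estimator has nowhere larger risk, and their average improves $\delta_0$. Applying the construction to that average proves (i). ∎

We also use integration by parts, as in Berger (1980). For a $C^1$ vector field $F$ with compact support in a region where $h$ is bounded away from zero,
$$R(\theta,\delta+F/h)-R(\theta,\delta)=\mathrm E_\theta\left[\frac{\operatorname{div}F+\hat\theta\cdot F}{h}+L(\hat\theta,\delta+F/h)\right]. \tag{2.5}$$
Indeed, the change in loss is $(\hat\theta-\theta)\cdot F/h+L(\hat\theta,\delta+F/h)$, and $-\int\theta\cdot F\,e^{\theta\cdot z}dz=\int\operatorname{div}F\,e^{\theta\cdot z}dz$.

### 2.3. A criterion for a fixed sample size

**Theorem 2.1.** Let the family be continuous, and let $\pi$ be a weight that is not data-free. Then its mode estimator and its mean estimator are each improved by an admissible generalized posterior mean. In particular, this holds for the conditional MLE and the MPML estimator whenever the PML prior is not data-free.

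*Proof.* By Lemma 2.1 it suffices to show that $\pi$ is data-free if either estimator equals some $\nabla G$ almost surely. We use repeatedly that an analytic function on a connected open set vanishes if it vanishes on a set of positive Lebesgue measure.

*The mode estimator.* Write $\nabla G=(\tilde\xi,\tilde\psi)$. The map $\nabla M(\nabla G(z))-z$ is analytic on $C$. By (2.3) its first block vanishes, so it has the form $(0,r(z))$. For almost every $t$, which we call good, (2.3) also gives
$$r(t,s)=\nabla_\psi\log\pi(\tilde\psi(t,s);t)\qquad\text{for all $s$ with }(t,s)\in C. \tag{2.6}$$
For good $t$, therefore, $s$ is a smooth function of $\tilde\psi$. Hence $\partial\tilde\psi/\partial s$ is nonsingular.

Fix $z_0=(t_0,s_0)\in C$ with $t_0$ good. Near $z_0$ we may use $(t,\tilde\psi)$ as coordinates. The function
$$B=M(\nabla G)-z\cdot\nabla G+G$$
has the differential $dB=r\cdot d\tilde\psi$. So $B$, and with it $r$, is locally a function of $\tilde\psi$ alone. Setting $t=t_0$ identifies this function:
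$$r(z)=\nabla_\psi\log\pi(\tilde\psi(z);t_0).$$
Both sides are analytic, so the identity holds on all of $C$.

Compare it with (2.6) for another good $t$. The range of $\tilde\psi(t,\cdot)$ is open. Thus $\nabla_\psi\log\pi(\cdot;t)=\nabla_\psi\log\pi(\cdot;t_0)$ on an open set, and hence on $\Psi$.

*The mean estimator.* Put $J_0(t,\psi)=\int e^{\xi\cdot t-M(\theta)}\pi_J(\theta)\,d\xi$, and let $J_0'$ be the same integral with an extra factor $\xi$. For almost every $t$, the set of $s$ at which the posterior mean exists is convex and has positive measure. Equating the two blocks of the posterior mean with those of $\nabla G$ gives, on an open set of $s$,
$$\int e^{\psi\cdot s}\pi J_0\,d\psi=b(t)\,e^{G(t,s)},\qquad \int e^{\psi\cdot s}\pi J_0'\,d\psi=b(t)\,\nabla_te^{G(t,s)}$$
for some $b(t)>0$.

By the uniqueness of Laplace transforms, $\nu$ has the form $\nu_\psi(d\xi)\,d\psi$. Put $J_1(t,\psi)=\int e^{\xi\cdot t}\nu_\psi(d\xi)$. Uniqueness also gives $\pi J_0=bJ_1$ and $\pi J_0'=bJ_1'$ almost everywhere.

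For almost every $\psi$, both $J_0$ and $J_1$ are finite at $H_0$-almost every $t$. They are therefore analytic on $\Lambda$, with gradients $J_0'$ and $J_1'$. Hence $\nabla_t\log(J_1/J_0)=0$ on $\Lambda$, and $\pi=b(t)J_1/J_0$ is data-free. ∎

### 2.4. Families on the line

From now on the sample consists of $n$ independent replicates, and $\bar z=(\bar t,\bar s)=z/n$. The symbols $\lambda$, $\Lambda$, $M_1$ and $N_1$ refer to one observation. Let $V(\lambda,\psi)$ be the covariance matrix of $t$ for one observation. Consider the condition
$$\det V(\lambda,\psi)=V_1(\lambda)V_2(\psi)\qquad\text{on }\Lambda\times\Psi. \tag{F}$$

The adjusted profile likelihood of Cox and Reid (1987) corresponds to the weight $\det V(\bar t,\psi)^{1/2}$. By Theorem 2.1, the resulting estimator is inadmissible in every continuous family that violates (F). The PML prior is governed by the same condition.

**Lemma 2.2.** If the PML prior is data-free for infinitely many $n$, then (F) holds.

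*Proof.* Let $d_\psi(y,\lambda)$ be the Kullback–Leibler divergence of one observation between the parameters $(y,\psi)$ and $(\lambda,\psi)$. Its Hessian in $y$ is $V(y,\psi)^{-1}$. If the PML prior is data-free at $n$, then $\bar t$ has a density of the form
$$A_n(y)\exp\{-\ell_n(\psi)-n\,d_\psi(y,\lambda)\}. \tag{2.7}$$
Fix $\lambda,\psi,\psi_0$, and put $v=\sqrt n(\bar t-\lambda)$. Uniformly on $|v|\le1$, the likelihood ratio of $(\lambda,\psi)$ to $(\lambda,\psi_0)$ is
$$\exp\bigl\{\ell_n(\psi_0)-\ell_n(\psi)-\tfrac12v^\top\bigl(V(\lambda,\psi)^{-1}-V(\lambda,\psi_0)^{-1}\bigr)v+o(1)\bigr\}.$$
Integrate over $|v|\le1$ and apply the central limit theorem under both parameters. This yields
$$\ell_n(\psi)-\ell_n(\psi_0)\to\tfrac12\log\{\det V(\lambda,\psi)/\det V(\lambda,\psi_0)\}.$$
The left side does not involve $\lambda$. ∎

Now let one observation have the density
$$a(x)\exp\{\xi\,t(x)+\psi\cdot s(x)-M_1(\theta)\} \tag{2.8}$$
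on an open interval. Here $a$ is positive and continuous, $t$ is scalar, and $1,t,s_1,\dots,s_q$ are linearly independent real analytic functions. The Jacobian of $(x_1,\dots,x_{q+1})\mapsto\sum(t(x_i),s(x_i))$ is analytic and not identically zero. So the family (2.1) is continuous for $n\ge q+1$.

**Theorem 2.2.** In every steep family (2.8), for all but finitely many $n$, the conditional MLE and the MPML estimator are each improved by an admissible generalized posterior mean.

We use the following theorem of Daniels (1980) and Blæsild and Jensen (1985); see also Jørgensen (1997, Chapter 5). Let a natural exponential family on the line have variance function $V$ and divergence $d$. Suppose that for every $m\ge1$ the mean of $m$ observations has the density $c_mV(y)^{-1/2}e^{-m\,d(y,\lambda)}$. Then the family is an affine image of a normal, gamma or inverse Gaussian family.

*Proof of Theorem 2.2.* By Theorem 2.1 we may assume that the PML prior is data-free for infinitely many $n$. We show that $t(x)$ is then sufficient and follows, up to an affine map, one of the three models of Example 3.1. Propositions 3.1 and 3.2, with Lemma 2.1, complete the proof.

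By Lemma 2.2, $V(\lambda,\psi)=V_0(\lambda)/\tau(\psi)$ and $d_\psi=\tau(\psi)d$, where $\tau(\psi_0)=1$. Put $\beta(y)=d(y,\lambda_0)$ for a fixed $\lambda_0$. This function is analytic and strictly convex, and tends to infinity at both ends of $\Lambda$.

*Step 1: the law of $t(x)$.* A variance function determines its natural exponential family. So if $\tau$ is constant, the family of laws of $t(x)$ is the same for all $\psi$.

Suppose that $\tau$ is not constant, and fix an $n$ for which (2.7) holds with respect to Lebesgue measure. Then $\int A_n(y)e^{-\rho d(y,\lambda)}dy$ is free of $\lambda$ for all $\rho$ in an interval. Thus the image of $A_n(y)dy$ under $d(\cdot,\lambda)$ is free of $\lambda$. At a Lebesgue point $\lambda$ of $A_n$,
$$r^{-1/2}\int_{d(y,\lambda)\le r}A_n(y)\,dy\to2A_n(\lambda)\sqrt{2V_0(\lambda)}\qquad(r\downarrow0).$$
Hence $A_n\propto V_0^{-1/2}$.

It follows that for every $m\ge1$, a multiple of $V_0(y)^{-1/2}e^{-mn\,d(y,\lambda)}$, with a constant free of $\lambda$, is a probability density. These densities form a natural exponential family with variance function $V_0/(mn)$. They are therefore the densities of the mean of $m$ copies of $\bar t$ under $\psi_0$. By the theorem quoted above, $V_0$ is a normal, gamma or inverse Gaussian variance function. For each $\psi$, then, $t(x)$ has a law of that type, with precision proportional to $\tau(\psi)$.

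In both cases the logarithm of a ratio of two densities of $t(x)$ lies in the span of $1,y,\beta(y)$. Hence so does $M_1(\psi|y)-M_1(\psi_0|y)$, as a function of $y$. If $\tau$ is constant, it lies in the span of $1$ and $y$.

*Step 2: the form of $s$.* Let $Q_y$ be the law of $s(x)$ given $t(x)=y$ under $\psi_0$. By Step 1, for $y_i$ outside a null set, $Q_{y_1}*Q_{y_2}*Q_{y_3}$ depends only on $\sum y_i$ and $\sum\beta(y_i)$.

Let $\sigma=s\circ t^{-1}$ on a local branch of $t^{-1}$. The level sets of $t$ are countable. So for almost all $y$, the law $Q_y$ is discrete and has an atom at $\sigma(y)$. Thus $\sum\sigma(y_i)$ is an atom of the convolution.

Near a triple of distinct points, the two sums are two of three analytic coordinates. On almost every curve where they are constant, $\sum\sigma(y_i)$ takes only countably many values outside a null set. Being analytic, it is constant on that curve. Hence the determinant with rows $(1,\beta'(y_i),\sigma_j'(y_i))$, $i=1,2,3$, vanishes for each $j$. Locally, therefore,
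$$s_j(x)=c_{0j}+c_{1j}t(x)+c_{2j}\beta(t(x)).$$

Linear independence and analyticity force $q=1$ and $c_{21}\ne0$. The identity extends analytically as long as $t(x)\in\Lambda$. The function $t$ cannot reach an end of $\Lambda$, since $s$ would be unbounded there. So the identity holds on the whole interval.

Now $M_1(\psi|y)-M_1(\psi_0|y)=(\psi-\psi_0)\sigma(y)$ is not affine in $y$. Thus $\tau$ is not constant, and $t(x)$ is normal, gamma or inverse Gaussian. Tilting its law by $t$ and $\beta(t)$ generates the corresponding two-parameter model, with $\psi$ an affine function of the precision. ∎

## 3. Examples

**Example 3.1** (Normal, inverse Gaussian and gamma models). Let $n\ge2$. These densities have the common form
$$a(x)\exp\{k(\psi)-\psi\,d(x,\lambda)\}.$$

| Model | $d(x,\lambda)$ | $k(\psi)$ | $\alpha$ |
|---|---|---|---|
| normal | $(x-\lambda)^2/2$ | $\frac12\log\psi$ | $(n-1)/2$ |
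| inverse Gaussian | $(x-\lambda)^2/(2x\lambda^2)$ | $\frac12\log\psi$ | $(n-1)/2$ |
| gamma | $x/\lambda-1-\log(x/\lambda)$ | $\psi\log\psi-\psi-\log\Gamma(\psi)$ | $n-1$ |

The mean $\bar x$ has a density of the same form with $n\psi$ in place of $\psi$. The statistic $D=\sum d(x_i,\bar x)$ is independent of $\bar x$, with a density $g(D)\exp\{nk(\psi)-k(n\psi)-\psi D\}$ (Jørgensen, 1997).

The PML prior $e^{-k(n\psi)}$ is data-free, so Theorem 2.1 does not apply. The conditional MLE solves $D=nk'(\hat\psi)-nk'(n\hat\psi)$. Thus $D\hat\psi\to\alpha$ as $D\to\infty$, with $\alpha$ as in the table.

The next result improves $\hat\psi$ alone, by means of $\bar x$. The idea is that of Stein (1964). We have not found the gamma case in the literature.

**Proposition 3.1.** Let $\hat\psi>0$ be a function of $D$ with $\limsup_{D\to\infty}D\hat\psi\le\alpha$. Fix $\lambda_0$ and put $W=n\,d(\bar x,\lambda_0)$. There are positive constants $c,D_0,\epsilon$ such that $(\bar x,\tilde\psi)$ improves $(\bar x,\hat\psi)$, where
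$$k'(\tilde\psi)=k'(\hat\psi)-\epsilon\chi,\qquad\chi=\{c(D-D_0)-W\}_+ .$$

*Proof.* We first establish three facts.

(a) $1+Dg'(D)/g(D)\to\alpha$ as $D\to\infty$.

In the first two models $g\propto D^{\alpha-1}$. In the gamma model, the Laplace transform of $g$ is proportional to $\prod_{j=1}^{n-1}\Gamma(\psi)/\Gamma(\psi+j/n)$ (Glaser, 1976). So we may take $g$ to be the convolution of the $\alpha$ functions $g_j(u)=(1-e^{-u})^{j/n-1}\ge1$. In particular $g\ge D^{\alpha-1}/(\alpha-1)!$.

Rescaling the convolution integral to the unit simplex shows that $Dg'-(\alpha-1)g$ is the sum over $j$ of the same convolution with $g_j$ replaced by $ug_j'$. Both $ug_j'$ and $g_j-1$ are bounded by a multiple of $u^{j/n-1}e^{-u/2}$. Expanding each remaining factor as $1+(g_i-1)$ shows that the sum is $O(D^{\alpha-2})$.

(b) Under $(\lambda_0,\psi)$, $W$ has a density proportional to $f(w)e^{-\psi w}$, where $wf'/f\ge-3/4$.

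In the first two models $f\propto w^{-1/2}$. In the gamma model $f\propto\sum_\pm|y_\pm-1|^{-1}$, where $y_-<1<y_+$ solve $n(y-1-\log y)=w$. The logarithmic derivative of each term with respect to $\log w$ is
$$-y(y-1-\log y)/(y-1)^2.$$
This is at least $-1/2$ for $y<1$ and at least $-1$ for $y>1$. Since $y_+-1\ge1-y_-$, the term for $y_+$ is the smaller one, and (b) follows.

(c) Under $(\lambda,\psi)$, the density in (b) is multiplied by a nondecreasing function $\varrho(w)$.

Under $(\lambda_0,\psi)$, the law of $\bar x$ given $W=w$ is free of $\psi$ and has two atoms. Its mean is $\lambda_0$, because $\mathrm E[\bar x]=\lambda_0$ for all $\psi$ and $W$ is complete; compare Bar-Lev, Bshouty and Letac (2002). The two atoms move apart as $w$ grows. The likelihood ratio of $\lambda$ to $\lambda_0$ is a convex function of $\bar x$, so its conditional mean $\varrho(w)$ is nondecreasing.

Put $A=\alpha+1/16$ and $c=1/(16\alpha+2)$. Choose $D_0$ so that $D\hat\psi\le A$ and $1+Dg'/g\ge\alpha-1/16$ for $D\ge D_0$.

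Integrate along rays in the $(W,D)$-plane, with $r=W+D$ and Jacobian $r$. Where $\chi>0$ we have $r\,\partial_r\chi\ge\chi$, and hence
$$r\,\partial_r\log(r\chi fg)\ge1+1-\tfrac34+\left(\alpha-1-\tfrac1{16}\right)=\alpha+\tfrac3{16}.$$
The function $S=r\chi fg\varrho$ is nondecreasing along each ray and vanishes near $r=0$. So
$$\psi\int Se^{-\psi r}dr=\int e^{-\psi r}dS\ge\left(\alpha+\tfrac3{16}\right)\int\frac Sr\,e^{-\psi r}dr .$$
Since $r\le(1+c)D$ where $\chi>0$, we obtain $\psi\,\mathrm E[\chi]\ge(\alpha+\frac18)\mathrm E[\chi/D]$. Therefore
$$\mathrm E[(\hat\psi-\psi)\chi]\le-\tfrac1{16}\mathrm E[\chi/D]. \tag{3.1}$$

Put $v=k'(\hat\psi)$ and $\Phi(v)=\sup_{u>0}\{k(u)-uv\}$. The loss is
$$n\{\psi\,d(\bar x,\lambda)+\Phi(v)+\psi v-k(\psi)\}.$$
In all three models $1/(2u)\le k'(u)\le1/u$ and $|k''(u)|\ge1/(2u^2)$. Hence $\Phi'(v)=-\hat\psi$ and $\Phi''(v)\le2/v^2$.

Take $\epsilon=1/(512A^2c)$. Where $\chi>0$ we have $v\ge D/(2A)$ and $\epsilon\chi\le D/(4A)$. By Taylor's formula the loss changes by at most
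$$n\{\epsilon\chi(\hat\psi-\psi)+16A^2\epsilon^2\chi^2/D^2\}\le n\epsilon\{\chi(\hat\psi-\psi)+\chi/(32D)\}.$$
By (3.1), the risk falls by at least $n\epsilon\,\mathrm E[\chi/D]/32>0$. ∎

**Proposition 3.2.** The MPML estimator is inadmissible in all three models.

*Proof.* In the normal model it equals the conditional MLE.

In the gamma model the prior is $\lambda^{-1}|\psi k''(\psi)|^{1/2}e^{-k(n\psi)}$. Given $\psi$, the posterior mean of $1/\lambda$ is $1/\bar x$, so $\hat\lambda=\bar x$. The posterior density of $\psi$ is $e^{-\psi D}$ times a function of polynomial growth that is asymptotic to a multiple of $\psi^{n-5/2}$ at zero. Thus $D\hat\psi\to n-3/2$, and Proposition 3.1 applies.

In the inverse Gaussian model $\pi_m\pi_J\propto\lambda^{-3/2}\psi^{-1}$ and $z=(\sum x_i,-\sum1/(2x_i))$. The estimator is $\nabla G$, where $m=he^G$ is the marginal density. The scaling $x\mapsto ux$ sends $(\lambda,\psi)$ to $(u\lambda,u\psi)$ and $(t,s)$ to $(ut,s/u)$. Hence $m(ut,s/u)=u^{-1/2}m(t,s)$.

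The invariant $ts$ ranges over $(-\infty,-n^2/2)$. Take a smooth $\phi\ge0$, not identically zero, with compact support in this interval. Put $F=\epsilon h\,\phi(ts)\,(t,-s)$. Then
$$\operatorname{div}F+\nabla G\cdot F=-\epsilon h\phi/2 .$$
Formula (2.5) remains valid, because $e^{\theta\cdot z}$ decays exponentially along the orbits while $h$ varies as a power. The last term in (2.5) is scale invariant, and so is uniformly $O(\epsilon^2\phi^2)$. A small $\epsilon$ gives an improvement. ∎

**Example 3.2** (Beta, von Mises and related models). The following condition excludes exceptional sample sizes from Theorem 2.2.

**Proposition 3.3.** Let $q=1$ in (2.8). Suppose that for some $\psi$ the family of $t(x)$ is regular, and that $\sigma(y)=\mathrm E_\psi[s(x)\,|\,t(x)=y]$ is strictly concave or strictly convex and has a finite limit at one end of $\Lambda$. Then the PML prior is data-free for no $n\ge2$.

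*Proof.* Assume that $\sigma$ is concave, with the limit $\sigma_0$ at the right end. The other cases are symmetric. Put $u(\lambda)=\mathrm E_\lambda[\sigma(t(x))]$.

Then $u''=\mathrm E_\lambda[\sigma P]$, where $P$ is a quadratic in $t(x)$ with positive leading coefficient, orthogonal to $1$ and $t(x)$. It has two roots in $\Lambda$. Subtracting from $\sigma$ its chord through these roots shows that $u''<0$.

If the PML prior is data-free, taking expectations in (2.2) shows that $\mathrm E_\lambda[u(\bar t)]-u(\lambda)$ is constant in $\lambda$. By Jensen's inequality the constant is negative.

Now let $\lambda$ tend to the right end. Regularity gives $\xi y-M_1(\xi,\psi)\to-\infty$ for each $y\in\Lambda$. So the set $\{t(x)\le y\}$ contributes a vanishing amount to the expectation of any fixed integrable function. Hence $u(\lambda)\to\sigma_0$. The same argument for $\bar t$ gives $\mathrm E_\lambda[u(\bar t)]\to\sigma_0$. The constant is therefore zero, a contradiction. ∎

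Theorem 2.1 thus applies for every $n\ge2$ in the following models.

| Model | $t(x)$ | $s(x)$ | $\sigma(y)$ |
|---|---|---|---|
| beta | $\log x$ | $\log(1-x)$ | $\log(1-e^y)$ |
| gamma, rate of interest | $\log x$ | $x$ | $e^y$ |
| normal on a bounded interval | $x$ | $x^2$ | $y^2$ |
| normal | $x^2$ | $x$ | $\sqrt y\tanh(\psi\sqrt y)$ |
| von Mises | $\cos x$ | $\sin x$ | $\sqrt{1-y^2}\tanh(\psi\sqrt{1-y^2})$ |

In the last two rows we take $\psi>0$. Concavity follows because the partial fraction expansion of $\tanh$ writes $\sqrt r\tanh(\psi\sqrt r)$ as a positive combination of functions $r/(r+r_j)$ with $r_j>0$.

## 4. Extensions

In the first two subsections $p$ and $q$ are arbitrary. The conditional MLE may be defined in any way where its equation has no root.

### 4.1. The size of the improvement

We assume one of two conditions on the sufficient statistic of one observation.

- **(S)** Its characteristic function is $O(|v|^{-\gamma})$ for some $\gamma>0$, locally uniformly in $\theta$.
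- **(L)** It takes values in $\mathbb Z^{p+q}$, and the differences of its support points generate $\mathbb Z^{p+q}$.

The next lemma is a form of the saddlepoint approximation (Barndorff-Nielsen and Cox, 1979).

**Lemma 4.1.** Assume (S) or (L), and let $U$ be a closed ball in the mean space of one observation. For large $n$ and $\bar z\in U$, the conditional MLE is
$$\hat\theta=\nabla N_1(\bar z)+b_n(\bar z)/n,$$
where $b_n\to b$ in $C^3(U)$. The analytic vector field $b$ has zero curl if and only if (F) holds. Moreover, the density or probability function $h$ satisfies $n^{(p+q)/2}h(z)e^{N(z)}\asymp1$ for $\bar z\in U$.

*Proof.* Let $\varphi(v;\lambda,\psi)$ be the characteristic function of $t-\lambda$ for one observation. Put
$$I_n(\lambda,\psi)=(2\pi)^{-p}n^{p/2}\int\varphi(v;\lambda,\psi)^n\,dv,$$
with the integral over $\mathbb R^p$ under (S) and over $[-\pi,\pi]^p$ under (L). By Fourier inversion, $\pi_m(\psi;t)\propto1/I_n(\bar t,\psi)$.

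Outside a small ball around $v=0$, the integral and its parameter derivatives are exponentially small. Inside, substitute $v/\sqrt n$. Then $n\log\varphi$ and its parameter derivatives converge to those of $-v^\top Vv/2$ and are $O(|v|^2)$. The real part of $n\log\varphi$ is at most $-c|v|^2$. By dominated convergence, $I_n\to\det(2\pi V)^{-1/2}$ locally uniformly, with all derivatives. The same calculation for $z$ gives the last assertion.

Let $\hat\eta=\nabla M_1(\hat\theta)$. Equation (2.3) reads
$$\bar z=\hat\eta+n^{-1}(0,\nabla_\psi\log I_n)(\hat\eta).$$
The inverse function theorem gives a root with the stated expansion. The root is unique, since $M(\cdot|t)$ is strictly convex. In the coordinates $(\lambda,\psi)$ of the mean value $\bar z$,
$$b\cdot d\bar z=\tfrac12\nabla_\psi\log\det V(\lambda,\psi)\cdot d\psi .$$
This form is closed exactly when all the mixed derivatives $\partial_\lambda\partial_\psi\log\det V$ vanish. ∎

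**Proposition 4.1.** Assume (S), and suppose that (F) fails. For each $\theta_0$ in an open dense subset of $\Theta$ there is a $c>0$ with the following property. For all large $n$, an explicit estimator improves the conditional MLE and lowers the risk by at least $c/n$ in a fixed neighborhood of $\theta_0$.

*Proof.* Some component $\partial_ib_j-\partial_jb_i$ is nonzero on an open dense set. Choose $U$ in that set, centered at $\nabla M_1(\theta_0)$. Let $\phi$ be smooth, supported in the interior of $U$, and nonzero at the center.

Put $\mathcal D_l=\partial_l+b_{n,l}$, with derivatives taken in $\bar z$. The commutator $[\mathcal D_i,\mathcal D_j]$ is multiplication by $\Omega=\partial_ib_{n,j}-\partial_jb_{n,i}$, which is bounded away from zero on $U$ for large $n$. Following a device for underdetermined linear equations (Gromov, 1986), set
$$\omega_i=-\mathcal D_j(\phi^2/\Omega),\qquad\omega_j=\mathcal D_i(\phi^2/\Omega),$$
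and let the other components of $\omega$ be zero. Then $\sum_l\mathcal D_l\omega_l=-\phi^2$, and $|\omega|=O(|\phi|)$ uniformly in $n$.

Apply (2.5) with $F(z)=\epsilon n^{-(p+q)/2}e^{-N(z)}\omega(\bar z)$. Since $\hat\theta=\nabla N(z)+b_n/n$, the first term is
$$-\frac{\epsilon\phi^2}{n\cdot n^{(p+q)/2}he^N}\le-\frac{c_1\epsilon\phi^2}{n}.$$
The second term is at most $c_2\epsilon^2\phi^2/n$, because $\nabla^2N=O(1/n)$ there. For a small fixed $\epsilon$, the risk falls at every $\theta$ by at least $c_3\mathrm E_\theta[\phi^2(\bar z)]/n$. The law of large numbers finishes the proof. ∎

### 4.2. Lattice data

**Theorem 4.1.** Assume (L), and suppose that (F) fails. Then for all large $n$ some estimator improves the conditional MLE.

*Proof.* Choose a rectangle in the interior of a ball $U$, with sides parallel to two axes, around which $\oint b\cdot d\bar z\ne0$. Approximate $n$ times its boundary by a closed rectangular lattice path $z_0,z_1,\dots$ with unit steps. For a vector field $F$, put
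$$\mathcal T(F)=\sum_l\tfrac12\{F(z_l)+F(z_{l+1})\}\cdot(z_{l+1}-z_l).$$
If $F$ is a gradient, the error bound for the trapezoidal rule shows that $|\mathcal T(F)|$ is at most $O(n)$ times the largest third derivative of its potential along the path. Hence $\mathcal T(\nabla N)=O(1/n)$, and Lemma 4.1 gives
$$\mathcal T(\hat\theta)\to\oint b\cdot d\bar z\ne0. \tag{4.1}$$

Suppose that $\hat\theta$ cannot be improved for arbitrarily large $n$. By Lemma 4.1 every lattice point of $nU$ is an atom. By Lemma 2.1(ii) there is a $G$ with $|\nabla G-\hat\theta|\le n^{-2}$ at all of these points.

Let $\gamma(y)$ be the restriction of $G$ to the line through one side, and let $y_0$ be any real point of that side. The function $\gamma'$ is nondecreasing, and its increments between successive integers in $nU$ are $O(1/n)$. So $|\gamma'(y)-\gamma'(y_0)|=O(n^{-1/2})$ for $|y-y_0|\le\sqrt n$.

Let $Y$ be the corresponding coordinate of $\theta$, centered, under the posterior at $y_0$. Then
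$$\log\mathrm E[e^{\pm\sqrt nY}]=\gamma(y_0\pm\sqrt n)-\gamma(y_0)\mp\sqrt n\,\gamma'(y_0)=O(1).$$
Therefore $\gamma'''(y_0)=\mathrm E[Y^3]=O(n^{-3/2})$, uniformly in $y_0$. It follows that $\mathcal T(\nabla G)=O(n^{-1/2})$, which contradicts (4.1). ∎

**Proposition 4.2.** Suppose that the sufficient statistic of one observation has finite support, and that only one support point lies above each vertex of the polytope $\overline\Lambda$. Then (F) fails.

*Proof.* Assume (F). For fixed $\lambda$, the derivative $-\partial\xi/\partial\psi$ is the slope of the linear regression of $s$ on $t$. By the Cauchy–Binet formula, this slope is a convex combination of the slopes of affine functions interpolating $p+1$ support points. It is therefore bounded.

So the diffeomorphism $\xi(\lambda,0)\mapsto\xi(\lambda,\psi)$ of $\mathbb R^p$ moves points by a bounded amount. Its Jacobian is the constant $V_2(0)/V_2(\psi)$. Comparing the volumes of large balls shows that this constant is $1$. Thus $\det V$ is free of $\psi$.

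The concave and convex envelopes of $s_1$ over $\overline\Lambda$ agree at the vertices. If both were affine they would coincide, contrary to minimality. Suppose that the concave one is not affine; the other case is symmetric. At some $\lambda\in\Lambda$ it is touched by two distinct affine majorants.

The distribution with parameter $(\lambda,re_1)$ maximizes $r\,\mathrm E[s_1]$ plus a bounded entropy term, among distributions with $\mathrm E[t]=\lambda$. As $r\to\infty$, each of its limit points is therefore carried by support points that lie on both majorants. There $t$ is confined to a hyperplane. Hence $\det V(\lambda,re_1)\to0$, a contradiction. ∎

**Example 4.1** (Logistic regression and contingency tables). Consider a logistic regression with rational covariates and $n$ trials at each design point. Let the intercept be among the nuisance parameters. Then $\overline\Lambda$ is a zonotope, and each of its vertices determines the responses. This covers the log odds ratio of two binomial samples.

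In a multinomial two-way table with $t$ the two margins, the value of $t$ for one observation determines its cell.

In both cases, condition (L) holds after a translation and a linear change $(t,s)\mapsto(B_1t,\,B_2t+B_3s)$, which does not alter the problem. The conditional MLE is therefore inadmissible for all large $n$.

### 4.3. Several strata

Take $K$ independent samples of size $n$ from (2.8), with a common $\psi$ and separate nuisance parameters. The PML prior is the product of the PML priors of the strata. It is data-free only if each factor is, and otherwise Theorem 2.1 applies with $p=K$.

In the three models of Example 3.1, the proof of Proposition 3.1 applies with $D$ summed over strata, $\alpha$ replaced by $K\alpha$, and $W$ taken from the first stratum. The conclusion of Theorem 2.2 for the conditional MLE thus holds for every $K$, with the same finite set of possible exceptions.

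## 5. Discussions

### 5.1. The conditional MLE

Two mechanisms allow the conditional MLE to be improved.

The first is the usual one. The estimate of $\lambda$ comes from the full likelihood and that of $\psi$ from the conditional likelihood. By Theorem 2.1, no single prior can produce both unless the PML prior is data-free. Replacing the posterior mode by a posterior mean does not help while the prior still depends on $t$.

The second is Stein's. In the three dispersion models, $\bar x$ carries usable information about $\psi$ although $\lambda$ is unknown. Theorem 2.2 shows that on the line, for large $n$, one of the two mechanisms always operates.

Some hypothesis is needed in general. For two independent normal variables with known variances, the conditional MLE is the MLE, and it is admissible (Stein, 1956). In that model the marginal distribution of $t$ does not involve $\psi$.

### 5.2. Remaining problems

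We have not proved that the finite exceptional set in Theorem 2.2 is always empty, although we know of no family in which it is not. Condition (F) has not been classified for a general vector nuisance parameter.

The improvement concerns the joint loss (2.4). Only in Example 3.1 do we improve $\hat\psi$ while leaving $\hat\lambda$ unchanged.

Finally, the estimators in Propositions 3.1 and 4.1 are explicit, but the dominating prior is obtained as a limit. A closed form for it, even in the gamma model, remains to be found.
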